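\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tnabla}{\widetilde{\nabla}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of Sobolev acceleration for a ReLU node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Sobolev training} fits a network to the derivatives of a target as well as to its values. For one ReLU node with Gaussian inputs, Oh, Lyu and Son gave exact second-order formulas for $L^2$ and $H^1$ training and deduced that the latter is better conditioned. We give a short, self-contained proof. One integration by parts relates the two gradients, symmetry gives both formulas, and the condition numbers are read off triangular matrices. The printed theorem needs two corrections, both in agreement with its original proof: two constants must be interchanged, and the $H^1$ ``Hessian'' must be read as the Jacobian of the mean per-sample gradient. For the classical Hessian, we show that the claimed inequality is false.
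\end{abstract}

\section{Introduction}

Neural networks are usually fitted to function values, although in distillation and scientific computing the derivatives of the target are often available too. \textit{Sobolev training} \cite{czarnecki} adds the error in these derivatives to the loss. This often speeds up convergence \cite{czarnecki,son,lu}, an effect called \textit{Sobolev acceleration}.

Oh, Lyu and Son \cite{oh} explain the effect through conditioning. Their main result \cite[Theorem 2.5]{oh} concerns one Rectified Linear Unit (ReLU) learning another from Gaussian inputs. Its proof imports the $L^2$ population gradient from \cite{tian}, where it comes from evaluating a Gaussian moment over a wedge. It then differentiates this formula and the corresponding one for the derivative loss, a calculation left to the reader. Finally, it finds eigenvectors of the two resulting matrices.

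We start instead from a direct relation between the two gradients: \textit{the mean $H^1$ gradient is twice the $L^2$ gradient plus a weight decay term $\beta(w)w$}. This term is the boundary term of an integration by parts over the half-space on which the student is active. Our contributions are as follows.

\begin{itemize}
\item We prove both matrix formulas and both condition numbers, in every dimension and on the whole parameter range of \cite{oh}, without importing a kernel, gradient or Hessian formula. The wedge moment is replaced by the mean of the positive part of one normal variable. The derivative of $\beta$ is never computed, and no eigenvector equation is solved.
\item We identify two errors in the printed statement (Remark~\ref{rem:printed}). The theorem proved here is the one that the appendix of \cite{oh} derives. The same integration by parts shows that the classical Hessian of the $H^1$ loss is nowhere better conditioned on that parameter range.
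\end{itemize}

\subsection{Related works}

The $L^2$ formulas are known. Cho and Saul \cite{cho} evaluated the Gaussian correlation of two ReLU nodes, Tian \cite{tian} and Brutzkus and Globerson \cite{brutzkus} found its gradient, and Safran and Shamir \cite{safran} differentiated again to obtain its Hessian. More recently, Itin \cite[Appendix D]{itin} computed the population curvature by differentiating the squared error twice and conditioning on the activation hyperplane. Our boundary term lives on the same hyperplane, but arises at first order and involves only a scalar mean.

Our tools are classical. Gaussian integration by parts is Stein's lemma \cite{stein}, applied to ReLU population gradients in, for example, \cite[Appendix B]{mousavi}. Homogeneity is known to make the Hessian of a ReLU correlation annihilate the weight vector; see, for example, \cite[Lemma G.2]{kumar}. Formula \eqref{eq:gradJ} and its derivation are taken from \cite{oh}, and our key identity \eqref{eq:key} can be checked afterwards by subtracting Tian's formula from it. The simplification consists in proving that identity directly and then obtaining the Hessian by symmetry.

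Rowan \cite{rowan} and Baharlouei et al.\ \cite{baharlouei} observed, for the Deep Ritz method, that averaging per-sample gradients of a loss containing ReLU derivatives misses the motion of the activation boundary. Proposition~\ref{prop:classical} shows what this does in the present model.

\section{Theoretical results on conditioning}

\subsection{Problem setup}

We work under the assumptions of \cite{oh}, with one hidden node.

\begin{assumption}[Student--teacher setting]\label{as:teacher}
The target is $f=g(\cdot\,;w^*)$ for a fixed nonzero $w^*\in\R^d$.
\end{assumption}

\begin{assumption}[Single ReLU node]\label{as:relu}
The model is $g(x;w)=\sigma(w^\top x)$, with $\sigma(t)=\max(t,0)$.
\end{assumption}

\begin{assumption}[Gaussian inputs]\label{as:gauss}
The input $x$ has law $N(0,I_d)$.
\end{assumption}

In terms of the residual $r(x)=g(x;w)-f(x)$, the population losses are
\[
\cL(w)=\tfrac12\E\, r^2,\qquad
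\cJ(w)=\tfrac12\E\|\nabla_x r\|^2,\qquad
\cH=\cL+\cJ .
\]
Averaging over $N$ samples inside the expectation, as in \cite{oh}, gives the same functions. Let $\theta$ be the angle between $w$ and $w^*$, and put
\[
u=\frac{w^*}{\|w^*\|},\quad
v=\frac{w}{\|w\|},\quad
P=I-vv^\top,\quad
\alpha=\frac{\|w^*\|}{2\pi\|w\|\sin\theta},\quad
\beta=\alpha\sin^2\theta=\frac{\|w^*\|\sin\theta}{2\pi\|w\|}.
\]
Throughout, $w$ is not a multiple of $w^*$. This is implicit in \cite{oh}, since $\alpha$ is otherwise undefined. In particular $d\ge2$, $\beta>0$, and $\theta$, $v$, $\beta$ are smooth in $w$.

Let $\chi$ and $\chi^*$ be the indicators of $\{w^\top x>0\}$ and $\{w^{*\top}x>0\}$, so that $\nabla_x r=\chi w-\chi^*w^*$. For almost every $x$, the indicator $\chi$ is constant near the given $w$. The per-sample losses $\frac12r^2$ and $\frac12\|\nabla_xr\|^2$ therefore have $w$-gradients $\chi r x$ and $\chi\nabla_x r$. Their means drive training by backpropagation:
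\begin{equation}\label{eq:fields}
\nabla\cL=\E[\chi\, r\,x],\qquad
\tnabla\cJ:=\E[\chi\,\nabla_x r],\qquad
\tnabla\cH:=\nabla\cL+\tnabla\cJ .
\end{equation}
The first mean is the gradient of $\cL$ by dominated convergence, because $r^2$ is locally Lipschitz in $w$ with constant $O(\|x\|^2)$. The second is in general not the gradient of $\cJ$, which is why it carries a tilde. We write $\tnabla^2\cH$ for the Jacobian of $\tnabla\cH$. These are the objects computed in \cite{oh} under the names $\nabla_w\cJ$, $\nabla_w\cH$ and $\nabla_w^2\cH$.

\subsection{Exact condition numbers for a single ReLU node}

As in \cite{oh}, $\kappa(M)$ is the ratio of the largest to the smallest modulus of an eigenvalue of $M$. Both proofs are in Appendix~\ref{app:proofs}.

\begin{restatable}[Theorem 2.5 in \cite{oh}, corrected]{theorem}{mainthm}\label{thm:main}
Under Assumptions \ref{as:teacher}--\ref{as:gauss},
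\begin{align*}
\nabla^2\cL&=\tfrac12I-\alpha\bigl(uu^\top-\cos\theta\,vu^\top+\sin^2\theta\,I\bigr)(I-vv^\top),\\
\tnabla^2\cH&=I-\alpha\bigl(2uu^\top-\cos\theta\,vu^\top+\sin^2\theta\,I\bigr)(I-vv^\top).
\end{align*}
Whenever $\|w^*\|\sin\theta/\|w\|<\pi/2$,
\[
\kappa(\tnabla^2\cH)=\frac1{1-3\alpha\sin^2\theta}
<\frac1{1-4\alpha\sin^2\theta}=\kappa(\nabla^2\cL).
\]
\end{restatable}

\begin{remark}[Differences from the printed statement]\label{rem:printed}
First, the statement in \cite{oh} interchanges $3$ and $4$, and so asserts $1/(1-4\beta)<1/(1-3\beta)$ for $0<\beta<\frac14$. This is a misprint: its proof arrives at the values above. Second, it calls $\tnabla^2\cH$ the Hessian of $\cH$. This matrix is not symmetric unless $\theta=\pi/2$ (see \eqref{eq:triangular}), so the formula cannot describe a Hessian.
\end{remark}

\begin{remark}[Why $4$ becomes $3$]
The proof gives $\tnabla\cH=2\nabla\cL+\beta w$. The eigenvalues of $2\nabla^2\cL$ range from $1-4\beta$ to $1$, the largest belonging to the direction $w$. The field $\beta w$ is constant along rays, so its Jacobian $\beta I+w(\nabla\beta)^\top$ annihilates $w$; modulo $w$, it acts as $\beta I$. The weight decay thus fixes the largest eigenvalue and raises all the others by $\beta$.
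\end{remark}

\begin{remark}[Eigenvalues vs.\ singular values]
The definition of $\kappa$ matters. If $\|w\|=\|w^*\|$ and $\theta\to0$, then $\beta\to0$ while $\beta\cot\theta\to1/(2\pi)$. By \eqref{eq:triangular}, the ratio of extreme singular values then tends to $1$ for $\nabla^2\cL$, but to a number greater than $1$ for $\tnabla^2\cH$.
\end{remark}

\subsection{The classical Hessian of the Sobolev loss}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the inequality, and not only the formula, fails if the tilde is dropped.

\begin{restatable}[No improvement for the classical Hessian]{proposition}{classicalprop}\label{prop:classical}
Under Assumptions \ref{as:teacher}--\ref{as:gauss}, let $Q$ be the orthogonal projection onto $\{w,w^*\}^\perp$. Then
\[
\cH=2\cL+\beta\|w\|^2,\qquad \nabla^2\cH=2\nabla^2\cL+\alpha Q .
\]
Whenever $\|w^*\|\sin\theta/\|w\|<\pi/2$, we have $\kappa(\nabla^2\cH)\ge\kappa(\nabla^2\cL)$.
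\end{restatable}

\section{Conclusion}

The conditioning theorem of \cite{oh} follows from one integration by parts and the symmetry of the $L^2$ Hessian. The improvement it describes belongs to the vector field that backpropagation follows, and comes from a weight decay term. The classical Hessian of the $H^1$ loss does not share it.

The integration by parts uses only that the residual is Lipschitz, so it also applies to each node of a wider two-layer network. We leave open whether it leads to a comparison of condition numbers in that setting.

\appendix

\section{Proof of theorems}\label{app:proofs}

\mainthm*

\begin{proof}
\textit{Gradients.} The projection of $x$ onto the plane of $w$ and $w^*$ has a uniformly distributed direction, and $\chi\chi^*=1$ on a sector of angle $\pi-\theta$. Hence
\begin{equation}\label{eq:gradJ}
\tnabla\cJ=\E[\chi w-\chi\chi^*w^*]=\frac w2-\frac{\pi-\theta}{2\pi}\,w^* .
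\end{equation}
Let $\gamma$ be the density of $x$. Integrate $\nabla_x(r\gamma)=(\nabla_xr-rx)\gamma$ over the half-space $\{v^\top x>0\}$, whose outer normal is $-v$. The divergence theorem applies because $r$ is Lipschitz and $\gamma$ decays rapidly. The student vanishes on the boundary, so $r=-f$ there, and \eqref{eq:fields} gives
\begin{equation}\label{eq:key}
\tnabla\cJ-\nabla\cL
=v\int_{v^\perp}f\gamma
=\frac{\E\,\sigma(w^{*\top}Px)}{\sqrt{2\pi}}\,v
=\frac{\|w^*\|\sin\theta}{2\pi}\,v
=\beta w .
\end{equation}
Here we used that $Px$ has density $\sqrt{2\pi}\,\gamma$ on $v^\perp$, that $\|Pw^*\|=\|w^*\|\sin\theta$, and that $\E\,\sigma(Z)=s/\sqrt{2\pi}$ for $Z\sim N(0,s^2)$.

\medskip
\textit{Matrices.} Differentiating $\cos\theta=u^\top w/\|w\|$ gives $\nabla\theta=-Pu/(\|w\|\sin\theta)$. So \eqref{eq:gradJ} has Jacobian
\begin{equation}\label{eq:jacJ}
\tfrac12I-\alpha\,uu^\top P .
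\end{equation}
By \eqref{eq:key}, $\nabla\cL$ is smooth and
\[
A:=\tfrac12I-\nabla^2\cL=\alpha\,uu^\top P+\beta I+w(\nabla\beta)^\top .
\]
This is the Jacobian of $\frac{\pi-\theta}{2\pi}w^*+\beta w$, which depends only on the direction of $w$. Thus $Aw=0$. Since $A$ is symmetric, also $w^\top A=0$, that is, $A=PA$. As $Pw=0$, the term containing $\nabla\beta$ drops out:
\begin{equation}\label{eq:A}
A=\alpha\,Puu^\top P+\beta P .
\end{equation}
With $Pu=u-\cos\theta\,v$ and $\beta=\alpha\sin^2\theta$, this is the stated formula for $\nabla^2\cL$. Adding \eqref{eq:jacJ} to $\nabla^2\cL$ gives the formula for $\tnabla^2\cH$.

\medskip
\textit{Eigenvalues.} Choose orthonormal coordinates in which $v=e_1$ and $u=\cos\theta\,e_1+\sin\theta\,e_2$, so that $Pu=\sin\theta\,e_2$. By \eqref{eq:jacJ} and \eqref{eq:A},
\begin{equation}\label{eq:triangular}
2\nabla^2\cL=\begin{pmatrix}1&0&0\\0&1-4\beta&0\\0&0&(1-2\beta)I_{d-2}\end{pmatrix},\qquad
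\tnabla^2\cH=\begin{pmatrix}1&-\beta\cot\theta&0\\0&1-3\beta&0\\0&0&(1-\beta)I_{d-2}\end{pmatrix}.
\end{equation}
The eigenvalues are the diagonal entries. The hypothesis says $0<\beta<\frac14$, so they are all positive, and
\[
\kappa(\tnabla^2\cH)=\frac1{1-3\beta}<\frac1{1-4\beta}=\kappa(\nabla^2\cL).\qedhere
\]
\end{proof}

\classicalprop*

\begin{proof}
Write $g=g(\cdot\,;w)$. The symmetry $x\mapsto-x$ gives $\E g^2=\E\|\nabla_xg\|^2=\frac12\|w\|^2$, and likewise for $f$. Expanding the squares, and then using $\chi w^\top x=g$ and $\chi w=\nabla_xg$ in \eqref{eq:fields}, we obtain
\[
\cJ-\cL=\E[gf]-\E[\nabla_xg^\top\nabla_xf]=w^\top(\tnabla\cJ-\nabla\cL)=\beta\|w\|^2,
\]
where the last step is \eqref{eq:key}. This proves the first formula.

Next, $\beta\|w\|^2=\|w^*\|\rho/(2\pi)$, where $\rho=\|(I-uu^\top)w\|=\|w\|\sin\theta$. The gradient of $\rho$ is $m=(I-uu^\top)w/\rho$, and $u,m$ form an orthonormal basis of the plane of $w$ and $w^*$. Hence $\nabla^2\rho=(I-uu^\top-mm^\top)/\rho=Q/\rho$, which proves the second formula.

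By \eqref{eq:triangular}, the eigenvalues of $\nabla^2\cH$ are therefore $1$, $1-4\beta$, and $1-2\beta+\alpha$, the last with multiplicity $d-2$. For $0<\beta<\frac14$ they are all positive, and the first two already give $\kappa(\nabla^2\cH)\ge1/(1-4\beta)=\kappa(\nabla^2\cL)$.
\end{proof}

\end{document}
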